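\documentclass[11pt]{article}
\usepackage{palatino,parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\BF}{\mathrm{BF}}

\title{On Bayes Factor Consistency in Changing Linear Regression:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guha and Datta (2021) showed that, in high-dimensional linear regression with change points and a spike-and-slab prior, the Bayes factor rejects a model whose change points are wrong in number or in location. We give a short proof. One inequality, valid for every data set, bounds the log Bayes factor by a squared projection of the noise minus a deterministic penalty. Markov's inequality controls the projection, and two elementary cases show that the penalty is larger. The proof needs a weaker growth condition than the original and only second moments of the errors. We also obtain the companion theorems on estimated variance and on variable selection.
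\end{abstract}

\section{Introduction}

A regression fitted to economic or social data over a long period often has coefficients that shift at a few unknown times. The analyst must then choose both the times and the covariates. A Bayesian can do so by placing a prior on each and comparing marginal likelihoods. Hierarchical models for changing regressions appear in \citet{carlin}, and \citet{datta} combine them with variable selection in high dimensions. Our concern is why such comparisons favor the true model in large samples.

\subsection{Earlier theoretical results}

\citet{gd}, cited below as [GD], established Bayes factor consistency in this setting, both for the number of change points (their Theorem 3) and for the locations (their Theorem 4). Their proof approximates the marginal likelihood by a matrix series. It then expands the residual sum of squares into bias, variance and three cross-product terms, and bounds the latter coordinate by coordinate. The number of change points takes four cases and comparisons with refinements of the true partition. The locations take a second series, for the bias of the least squares coefficients, and a second round of cross-product bounds. A similar expansion underlies the work of \citet{gd26} on randomly projected mean changes.

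For general linear models, \citet{rossell} controls Bayes factors through chi-square and $F$ tail bounds, in terms of a noncentrality parameter that equals our $\Delta_M/\sigma^2$. \citet{lian} studies posterior consistency for step functions, and \citet{chib} survey Bayes factor consistency.

Our tools are classical. Treating overfitted and underfitted models separately, and looking at the two sides of a missed change, are standard in least squares segmentation \citep{yao,liu,bai}. Projecting the noise on the span of a model and the true mean is a device from oracle inequalities; see \citet{birge} and, in the form used here, \citet[Chapter 2]{giraud}. For variable selection we also use the Savage--Dickey ratio \citep{dickey} and, as in \citet{walker}, fractional powers of sums of marginal likelihoods.

\subsection{Our contributions and outline}

The simplification comes from asking only for an upper bound on the Bayes factor. Such a bound does not require knowing what the fitted coefficients estimate.
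\begin{enumerate}[label=(\roman*)]
\item We prove Theorems 3 and 4 of [GD] together, as Theorem \ref{main}. The whole argument is the first two proofs of the Appendix. It has no series, no intermediate models and no Gaussian tail bounds.
\item We weaken the condition $(q_n\log n)^2=o(n\epsilon_n)$, which links the model size $q_n$ to the location error $\epsilon_n$, to $q_n\log n=o(n\epsilon_n)$. Remark \ref{rate} removes the logarithm as well.
\item We recover the other theorems of [GD], on estimated variance and variable selection, by short additional arguments. The main theorem does not depend on them.
\end{enumerate}
Section 2 sets up the model, Section 3 states the results, and the Appendix contains the proofs. The statistical procedure is unchanged, so we refer to [GD] for simulations and data analysis.

\section{Mathematical Framework}

We observe $y=(y_1,\dots,y_n)'$ and non-random covariates $x_1,\dots,x_n\in\mathbb R^p$, where $p$ may exceed $n$. A model $M$ consists of change points $0=t_0<t_1<\dots<t_l<t_{l+1}=1$ and a covariate set $S\subseteq\{1,\dots,p\}$ with $|S|\le q_n$. Its segments are $P_j=\{i:nt_{j-1}<i\le nt_j\}$, $j=1,\dots,l+1$.

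\subsection{The changing linear model and its marginal likelihood}

\textbf{Prior.} In the spike-and-slab hierarchy of [GD], independent Bernoulli indicators place a change at each position with probability $\omega_n$ and include covariate $m$ with probability $\rho_m$. Given the resulting model $M$,
\begin{equation}\label{model}
y_i\sim\N(x_i'\beta_j,\sigma^2)\ \ (i\in P_j),\qquad
\beta_{j,m}\sim\N(0,V)\ \ (m\in S),\qquad \beta_{j,m}=0\ \ (m\notin S),
\end{equation}
independently, with $V=V_n$. Stack the free coefficients in $\gamma\in\mathbb R^d$, where $d=(l+1)|S|$. The mean of $y$ is then $Z\gamma$, with $Z$ block diagonal and one block for each segment.

\textbf{Marginal likelihood.} Let $L_M(v)$ be the marginal likelihood when the error variance is set to $v$. Completing the square in the Gaussian integral over $\gamma$ gives, for any rank of $Z$,
\begin{equation}\label{marg}
-2\log L_M(v)=n\log(2\pi v)+D_M(v)+\min_\gamma\Big\{\frac{\|y-Z\gamma\|^2}{v}+\frac{\|\gamma\|^2}{V}\Big\},
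\end{equation}
where $D_M(v)=\log\det(I_d+VZ'Z/v)\ge0$.

\textbf{True model.} A star marks quantities belonging to the true model $M^*$. Thus
\[
y=\theta+e,\qquad \theta=Z_*\gamma^*,\qquad e\sim\N(0,\sigma^2I_n).
\]
The set $S^*$ consists of the covariates that are active in at least one true segment. Its size satisfies $1\le|S^*|\le q_n$ and may grow with $n$. As in the theorems of [GD], the variance is either known or replaced by an estimate. For known variance, $\BF(M,M^*)=L_M(\sigma^2)/L_*(\sigma^2)$.

\section{Theoretical Properties}

For a model $M$, let $G_M$ be the orthogonal projection on the span of $\theta$ and the columns of $Z$. It is non-random and has rank at most $d+1$. Put
\[
R_M=\min_\gamma\|y-Z\gamma\|^2,\qquad \Delta_M=\min_\gamma\|\theta-Z\gamma\|^2,\qquad W_M=\|G_Me\|^2 .
\]

\begin{proposition}\label{key}
For every model $M$ and every value of $e$,
\begin{align}
R_M&\ge\|e\|^2+\Delta_M/2-2W_M,\label{rss}\\
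2\log\BF(M,M^*)&\le 2W_M/\sigma^2-r_M,\label{bf}
\end{align}
where $r_M$ is the non-random penalty
\[
r_M=D_M(\sigma^2)+\frac{\Delta_M}{2\sigma^2}-D_*(\sigma^2)-\frac{\|\gamma^*\|^2}{V}.
\]
\end{proposition}

A model pays $D_M$ for its size and $\Delta_M$ for its lack of fit. Both are non-negative, so we may always discard one of them. To show that the other is large, we assume the following.

\begin{itemize}[leftmargin=3em]
\item[(C1)] The entries of the $\beta_k^*$ are uniformly bounded. For a constant $\kappa>0$, each non-zero entry has absolute value at least $\kappa$, and $\|\beta^*_{k+1}-\beta^*_k\|\ge\kappa$.
\item[(C2)] $\epsilon_n\to0$ and $q_n\log n=o(n\epsilon_n)$.
\item[(C3)] $V$ is bounded away from zero and infinity.
\item[(C4)] The true change points $0<t_1^*<\dots<t^*_{l^*}<1$ do not depend on $n$.
\item[(C5)] Let $h=\lfloor n\epsilon_n\rfloor$. There are constants $a,b>0$ such that, for large $n$ and each covariate set $S$ under consideration,
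\[
a|I|\,\|z\|^2\le\sum_{i\in I}(x_i'z)^2\le b|I|\,\|z\|^2
\]
whenever $I$ consists of at least $h$ consecutive indices and $z$ is supported on $S\cup S^*$.
\end{itemize}

\begin{remark}
Conditions (C1)--(C5) are, in order, (A2)--(A6) of [GD] or weaker forms of them. In particular, (A6) covers all index sets whose size is of larger order than $q_n$, and $h/q_n\to\infty$. We have spelled out three conventions on which [GD] also rely.
\begin{enumerate}[label=(\roman*)]
\item The jumps do not vanish. This is automatic for coefficients that do not vary with $n$, and it is used in Case (ii) of their proof.
\item The slab variance does not vanish, as their Proposition 1 requires. If $V_n\to0$ fast enough, the Bayes factor tends to one.
\item The eigenvalue bounds apply to $S\cup S^*$, the covariate set in their decomposition (3.2).
\end{enumerate}
We do not need their assumption (A1) of bounded covariates. Some of their statements also list a condition (A7), which is not defined there; we need nothing in its place.
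\end{remark}

We can now state the main theorem. Parts (a) and (b) contain Theorems 3 and 4 of [GD].

\begin{theorem}\label{main}
Assume (C1)--(C5). Let $M=M_n$ have a fixed number $l$ of change points and any set of at most $q_n$ covariates. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $l\ne l^*$, and the $t_j$ are fixed or, more generally, the gaps $t_j-t_{j-1}$ stay bounded away from zero; or
\item $l=l^*$, and the $t_j$ vary with $n$ in any way such that $\max_j|t_j-t_j^*|>\epsilon_n$.
\end{enumerate}
Then $\BF(M,M^*)\to0$ in probability.
\end{theorem}

When the variance is unknown, each model uses its own estimate $\hat\sigma_M^2=R_M/n$. The next result contains Theorems 6 and 7 of [GD].

\begin{theorem}\label{emp}
Under the hypotheses of Theorem \ref{main}, $L_M(\hat\sigma_M^2)/L_*(\hat\sigma_*^2)\to0$ in probability.
\end{theorem}

\begin{remark}
The proof of Theorem \ref{main} uses the law of $e$ only through $\E W_M=O(d+1)$. It therefore applies whenever $\E ee'$ has bounded eigenvalues, with any fixed working value of $\sigma^2$. Theorem \ref{emp} needs in addition that $\|e\|^2/n$ converge in probability to a positive constant. In particular, both theorems allow the true segments to have different variances.
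\end{remark}

We turn to variable selection, again with Gaussian errors of known variance. The first result is Theorem 9 of [GD].

\begin{theorem}\label{vs}
Assume (C1)--(C5). If $M$ has the true change points and $S\ne S^*$, then $\BF(M,M^*)\to0$ in probability.
\end{theorem}

To sum over covariate sets we need conditions on the model prior.
\begin{itemize}[leftmargin=3em]
\item[(D1)] $-\log\rho_m\asymp\lambda_n$ uniformly in $m$, where $\log n=o(\lambda_n)$ and $q_n\lambda_n=o(n)$.
\item[(D2)] $\log p$ and $|\log\{\omega_n/(1-\omega_n)\}|$ are $O(\log n)$.
\end{itemize}
Condition (D1) follows from (A3) and (B1) of [GD], with $\lambda_n=(\log n)^{1+\alpha_1}$. The bound on $p$ is assumed in the proof of their Theorem 12, and the bound on $\omega_n$ allows any value between $n^{-C}$ and $1/2$. The next result gives their Theorems 11 and 12 without their further growth condition (B2).

\begin{theorem}\label{sum}
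Assume (C1)--(C5), (D1) and (D2). Let $\mathcal M$ consist of the models with $S\neq S^*$ and either one fixed list of change points, or any partition into non-empty segments allowed by Theorem \ref{main}(b), each partition being counted once. Then
\[
\sum_{M\in\mathcal M}\frac{\Pi(M\mid y)}{\Pi(M^*\mid y)}\to0\quad\text{in probability.}
\]
\end{theorem}

We do not treat the estimated-variance version of Theorem \ref{sum}, which [GD] mention in a remark.

\section{Appendix}

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. These and the constants in $O(\cdot)$ depend only on $\sigma^2$, $l$, the assumptions and, in part (a), the lower bound on the gaps.

\section*{Proof of Proposition \ref{key}}

For any $\gamma$, the vector $f=\theta-Z\gamma$ lies in the range of $G_M$. Hence
\[
\|y-Z\gamma\|^2=\|e\|^2+2f'G_Me+\|f\|^2\ge\|e\|^2+\tfrac12\|f\|^2-2W_M ,
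\]
since the two sides differ by $\frac12\|f+2G_Me\|^2$. Minimizing over $\gamma$ gives \eqref{rss}.

Now take $v=\sigma^2$ in \eqref{marg}. For $M$, the minimum is at least $R_M/\sigma^2$. For $M^*$, it is at most the value at $\gamma^*$, which is $\|e\|^2/\sigma^2+\|\gamma^*\|^2/V$. Subtracting and using \eqref{rss} gives \eqref{bf}. \qed

\section*{Proof of Theorem \ref{main}}

Since $\E W_M\le\sigma^2(d+1)$, Markov's inequality gives $W_M=O_p(d+1)$. By \eqref{bf}, it is enough to show that
\begin{equation}\label{goal}
r_M/(d+1)\to\infty .
\end{equation}
If every segment of a model has at least $cn$ points, (C5) places all eigenvalues of $Z'Z$ between constant multiples of $n$. By (C3), such a model satisfies
\begin{equation}\label{det}
D_M(v)=d\log n+O(d),
\end{equation}
uniformly for $v$ in a compact subset of $(0,\infty)$. This applies to $M^*$ and to the models in (a). Also $\|\gamma^*\|^2/V=O(d^*)$, by (C1) and (C3).

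\subsection*{\underline{Case (i)}: $l>l^*$ and $S\supseteq S^*$}

Here $d-d^*\ge|S|=d/(l+1)$ and $d\ge1$. Discarding $\Delta_M$, we get
\[
r_M\ge(d-d^*)\log n-O(d)\ge d\Big(\frac{\log n}{l+1}-C\Big),
\]
which gives \eqref{goal}.

\subsection*{\underline{Case (ii)}: all other models}

We claim that $\Delta_M\ge cn\epsilon_n$. Discarding $D_M$ then gives
\[
r_M\ge cn\epsilon_n-Cq_n\log n,
\]
and \eqref{goal} follows from (C2), because $d+1=O(q_n)$. To prove the claim, take any $\gamma$, with segment coefficients $\beta_1,\dots,\beta_{l+1}$ supported on $S$.

Suppose first that $S\not\supseteq S^*$. Then $|\beta^*_{k,m}|\ge\kappa$ for some $k$ and some $m\notin S$. One of the $l+1$ intervals $P_j\cap P_k^*$ has at least $cn$ points. Applying (C5) to it,
\begin{equation}\label{omit}
\|\theta-Z\gamma\|^2\ge acn\|\beta_k^*-\beta_j\|^2\ge ac\kappa^2 n .
\end{equation}

Suppose next that $S\supseteq S^*$, so that $l\le l^*$. The $l^*$ intervals $[t_k^*-\epsilon_n,t_k^*+\epsilon_n]$ are disjoint subsets of $(0,1)$. If each contained a change point of $M$, we would have $l=l^*$ and $|t_k-t_k^*|\le\epsilon_n$ for all $k$, which both (a) and (b) exclude. So one of them, say the $k$th, contains none. The last $h$ indices of $P_k^*$ and the first $h$ indices of $P^*_{k+1}$ then lie in a single segment $P_j$. By (C5) and (C1),
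\[
\|\theta-Z\gamma\|^2\ge ah\big(\|\beta_k^*-\beta_j\|^2+\|\beta_{k+1}^*-\beta_j\|^2\big)
\ge\frac{ah}{2}\|\beta_{k+1}^*-\beta_k^*\|^2\ge\frac{a\kappa^2}{2}\,h .
\]
This proves the claim and the theorem. \qed

\begin{remark}\label{rate}
In part (b), condition (C2) can be weakened to $\epsilon_n\to0$, $q_n=o(n\epsilon_n)$ and $q_n\log n=o(n)$. Let $\delta=\frac13\min_{0\le k\le l^*}(t^*_{k+1}-t^*_k)$. If $S\not\supseteq S^*$ or $\max_j|t_j-t_j^*|>\delta$, then Case (ii) with $\delta$ in place of $\epsilon_n$ gives $r_M\ge cn-Cq_n\log n$. Otherwise all gaps of $M$ are at least $\delta$ and $d\ge d^*$, so \eqref{det} gives $D_M(\sigma^2)-D_*(\sigma^2)\ge-Cq_n$. Together with $\Delta_M\ge cn\epsilon_n$, this yields $r_M\ge cn\epsilon_n-Cq_n$. Either way \eqref{goal} holds. For bounded $q_n$, the Bayes factor therefore rejects any location error of larger order than $1/n$.
\end{remark}

\section*{Proof of Theorem \ref{emp}}

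Let $\Delta$ be the lower bound on $\Delta_M$ used above, namely $0$ in Case (i) and $cn\epsilon_n$ in Case (ii). Put
\[
u=\frac{\|e\|^2+\Delta/2-2W_M}{n},\qquad w=\hat\sigma_*^2=\frac{\|e\|^2-W_*}{n};
\]
the last equality holds because $\theta$ lies in the column space of $Z_*$. Both $u$ and $w$ tend to $\sigma^2$ in probability, so we may work on the event that they lie in $[\sigma^2/2,2\sigma^2]$.

By \eqref{rss}, $\hat\sigma_M^2\ge u$. The function $n\log v+D_M(v)=\log\det(vI_n+VZZ')$ increases in $v$. Bounding the minimum in \eqref{marg} as before, we obtain
\begin{align*}
-2\log L_M(\hat\sigma_M^2)&\ge n\log(2\pi u)+D_M(u)+n,\\
-2\log L_*(w)&\le n\log(2\pi w)+D_*(w)+n+W_*/w+\|\gamma^*\|^2/V .
\end{align*}
Moreover, $n\log(w/u)\le n(w-u)/u\le(2W_M-\Delta/2)/u$. Therefore
\[
2\log\frac{L_M(\hat\sigma_M^2)}{L_*(\hat\sigma_*^2)}\le d^*\log n-D_M(u)-\frac{\Delta}{4\sigma^2}+O_p(d+d^*).
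\]
In Case (i), the right side is $-(d-d^*)\log n+O_p(d)$, by \eqref{det}. In Case (ii), it is at most $-cn\epsilon_n+O_p(q_n\log n)$. Both tend to $-\infty$ in probability. \qed

\section*{Proof of Theorem \ref{vs}}

If $S\not\supseteq S^*$, then \eqref{omit} holds whatever the change points are. Hence $r_M\ge cn$, and \eqref{bf} gives the result.

Let $S\supsetneq S^*$, and let the matrix $J$ select the $\nu=d-d^*$ extra coordinates of $\gamma$. Pad $\gamma^*$ with zeros, so that $\theta=Z\gamma^*$ and $J\gamma^*=0$. Under $M$, the posterior of $\gamma$ is $\N(\mu,\Omega)$, where
\[
\Omega=(Z'Z/\sigma^2+I_d/V)^{-1},\qquad \mu=\Omega Z'y/\sigma^2=\gamma^*-\Omega\gamma^*/V+\Omega Z'e/\sigma^2 .
\]
By (C5), the eigenvalues of $\Omega$, and hence of $\Gamma=J\Omega J'$, lie between $c/n$ and $C/n$. Conditioning the prior of $M$ on $J\gamma=0$ gives the prior of $M^*$. By Bayes' formula, the Bayes factor is thus the prior density of $J\gamma$ at zero divided by its posterior density at zero:
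\[
2\log\BF(M,M^*)=\log\det(\Gamma/V)+\|\Gamma^{-1/2}J\mu\|^2 .
\]
The first term is $-\nu\log n+O(\nu)$. For the second, write $\Gamma^{-1/2}J\mu=Ae/\sigma-g$, with
\[
A=\Gamma^{-1/2}J\Omega Z'/\sigma,\qquad g=\Gamma^{-1/2}J\Omega\gamma^*/V .
\]
Here $\|g\|^2=O(d^*/n)=O(1)$. Since $\Omega^{-1}-Z'Z/\sigma^2$ is positive definite, so is $I_\nu-AA'$. Hence $\|Ae\|\le\|Ge\|$, where $G$ is the orthogonal projection on the row space of $A$ and has rank at most $\nu$. We conclude that
\begin{equation}\label{nested}
2\log\BF(M,M^*)\le2\|Ge\|^2/\sigma^2-\nu(\log n-C).
\end{equation}
As $\E\|Ge\|^2\le\sigma^2\nu$, Markov's inequality completes the proof. \qed

\section*{Proof of Theorem \ref{sum}}

For large $n$, every $M\in\mathcal M$ is covered by Theorem \ref{main} or Theorem \ref{vs}. By \eqref{bf} or \eqref{nested}, it satisfies
\[
2\log\BF(M,M^*)\le2\|Ge\|^2/\sigma^2-r ,
\]
where $G$ is a non-random orthogonal projection of rank at most some $\nu\ge1$, and $r/\nu\to\infty$ uniformly over $\mathcal M$. When $S\not\supseteq S^*$, \eqref{omit} also gives $r\ge cn$. Since $\E\exp(\chi^2_\nu/4)=2^{\nu/2}$,
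\[
\E\big[\BF(M,M^*)^{1/4}\big]\le2^{\nu/2}\exp(-r/8)\le\exp(-r/16)\le1 .
\]
The prior odds of $M$ against $M^*$ are always at most $n^C\exp(Cq_n\lambda_n)$. They are at most $n^C\exp(-cj\lambda_n)$ when $S$ consists of $S^*$ and $j$ further covariates, and there are at most $p^j$ such sets. In all, $\mathcal M$ involves at most $n^{l^*}$ partitions and $(p+1)^{q_n}$ covariate sets. Subadditivity of $x\mapsto x^{1/4}$ now gives
\[
\E\bigg[\Big(\sum_{M\in\mathcal M}\frac{\Pi(M\mid y)}{\Pi(M^*\mid y)}\Big)^{1/4}\bigg]
\le n^C\sum_{j\ge1}p^j\exp(-cj\lambda_n)+n^C(p+1)^{q_n}\exp(Cq_n\lambda_n-cn).
\]
Both terms tend to zero by (C2), (D1) and (D2). The theorem follows from Markov's inequality. \qed

\end{document}
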